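# The Exact Approximation Threshold for Selecting Keywords under a Daily Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a daily budget selects a set of keywords, and each selected ad is shown for as long as the balance covers its cost-per-click. For small keywords, Rusmevichientong and Williamson showed that a prefix of the profit-to-cost ordering earns almost a fraction $\rho=E[\min\{S,\mu\}]/\mu$ of the optimal profit, where $S$ is the number of daily queries and $\mu$ is its mean. We ask whether any efficient algorithm can do better. The best possible fraction turns out to be exactly $\rho$ when $\rho\ge 1/2$, and exactly $1/(2+\ln(1/\rho-1))$ when $\rho\le 1/2$. A prefix attains this fraction as the keywords become small, and exceeding it is NP-hard however small they are. The hardness comes from the change left in the account when the budget runs out, which fluid models discard. We also determine the threshold for every fixed traffic distribution of finite support, and for keywords of unrestricted volume, where it is $1/2$ even with deterministic traffic.

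## 1 Introduction

A company that advertises on a search engine commits to a list of keywords before it knows how busy the day will be. A short list leaves money unspent on quiet days. A long list exhausts the budget early on busy days and misses the valuable queries that come later.

Rusmevichientong and Williamson [12] formalized this choice as the STATIC BIDDING problem. They sort the keywords by profit per unit of cost and select a *prefix* whose expected cost is just below the budget. When each keyword is small relative to the budget, this earns nearly a fraction $\rho$ of the optimum. Their learning algorithms inherit the same factor.

The factor $\rho$ is the only loss in their static bound that survives as the keywords shrink. It comes from a comparison with a linear program that replaces the traffic by its mean, so one might expect it to disappear in a comparison with the best *set* of keywords. Muthukrishnan, Pál and Svitkina [11] give good reason for this expectation. In their proportional model, a fluid version of the same problem, a fractional prefix is exactly optimal for every traffic distribution.

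We show that the expectation is false. Suppose that the ordinary keywords on the list all cost $c$, and that one rare but valuable keyword is much cheaper. If $c$ divides the budget, the ordinary keywords empty the account and the rare keyword goes dark with them. Otherwise they leave some change, which can keep the rare keyword on display all day. An arbitrarily small amount of change can therefore carry a constant share of the profit. With several costs in play, it is NP-hard to select keywords that leave useful change.

This effect determines how well the problem can be approximated. Define

$$\varphi(\rho)=\begin{cases}\rho, & 1/2\le\rho\le1,\\[2pt] \dfrac{1}{2+\ln(1/\rho-1)}, & 0<\rho\le 1/2.\end{cases}$$

We establish three groups of results.

1) **A guarantee.** For small keywords, an easily computed prefix earns nearly $\varphi(\rho)$ times the optimum (Theorem 1).

2) **Matching hardness.** For every $\rho<1$, it is NP-hard to improve on $\varphi(\rho)$ by any constant, even for arbitrarily small keywords (Theorem 2). In particular, the factor of [12] is best possible if $\rho\ge1/2$.

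3) **Other regimes.** We find the exact thresholds when the shape of the traffic is fixed, when keywords may have large volume, and when neither volume nor traffic is restricted (Theorems 3–5).

The closest earlier results are those of [11] and [12]. The latter relates exact optimization to the stochastic knapsack problem, but gives no limit on approximation. Other hardness results for advertisers rely on features absent here, such as queries that match several keywords [7, 8] or scenarios in which the keyword proportions vary [6, 11]. Azar, Birnbaum, Karlin and Nguyen [2] used the exact depletion of budgets to encode PARTITION in a deterministic allocation problem faced by the search engine. In our setting the arrivals are random and the advertiser controls no individual purchase, so the encoding has to pass through the arrival rates.

Uncertain horizons have also been studied for policies that react to each arrival. Bai et al. [3] show that mean-based fluid relaxations can be weak, and Balseiro, Kroer and Kumar [4] obtain logarithmic competitive ratios against hindsight. The integration behind our logarithm is familiar from such bounds and from revenue-ordered assortments [5]. Aouad et al. [1] showed that those assortments, too, essentially match a hardness bound. We know of no earlier result that excludes an approximation scheme for STATIC BIDDING.

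Section 2 describes the model. Sections 3 and 4 present the guarantee and the hardness result, and Section 5 treats the other regimes. The proofs are in the appendix.

## 2 Problem Formulation and Notation

We use the static model of [12]. The budget is 1 and there are $N$ keywords. Queries are independent, and each is for keyword $i$ with probability $\lambda_i$, where $\sum_i\lambda_i\le1$. The number of queries $S$ is independent of everything else and has mean $\mu$.

The advertiser selects a set $A$. A query for $i\in A$ displays the ad if the balance is at least $c_i\in(0,1]$. The ad is then clicked with probability $p_i$. A click reduces the balance by $c_i$ and yields expected profit $\pi_i\ge0$. We write $V(A)$ for the expected daily profit and $Z^*=\max_AV(A)$. In computational statements, the data are rationals written in binary, and $S$ is given by a list of its values and their probabilities.

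Discard keywords with $\lambda_ip_i=0$, and number the rest so that $\pi_1/c_1\ge\dots\ge\pi_N/c_N$. A *prefix* is a set $\{1,\dots,\ell\}$, possibly empty. Let

$$r_i=\pi_i\lambda_ip_i,\qquad u_i=c_i\lambda_ip_i,\qquad G(t)=E[\min\{S,t\}],\qquad \rho=G(\mu)/\mu,$$

and write $r(A)$ and $u(A)$ for sums over $A$. The function $G$ is concave, nondecreasing and 1-Lipschitz, with $G(0)=0$ and $G(\infty)=\mu$. Hence $G(t)/t$ is nonincreasing.

If money were spent at a constant rate, the budget would last $1/u(A)$ queries. The *fluid profit* of $A$ is accordingly

$$F(A)=r(A)\,G(1/u(A)),\qquad F(\emptyset)=0.$$

This is the objective of the proportional model in [11]. Let $\Phi$ be the largest fluid profit of a prefix.

## 3 Small Keywords: What a Prefix Can Guarantee

**Assumption 1** *For a parameter $k\ge4$, every keyword satisfies (a) $c_i\le1/k$ and (b) $\mu u_i\le1/k$.*

Part (a) bounds the cost of one click, and part (b) bounds the expected daily cost of one keyword. The assumption in [12] is that $c_i\le1/k$ and $\mu\lambda_i\le k^\alpha$ for the leading keywords, where $0\le\alpha<1$. Imposed on all keywords, it implies ours with $k^{1-\alpha}$ in place of $k$.

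### 3.1 An Approximation Algorithm

The BEST PREFIX algorithm returns a prefix that maximizes $F$. It is the integral version of the rule in [11], and it needs one sort and $N$ evaluations of $G$. The following theorem is proved in Appendix A.

**Theorem 1** *Under Assumption 1, the set $P^*$ returned by BEST PREFIX satisfies*

$$V(P^*)\ \ge\ \Big(1-\frac{4}{\rho\sqrt k}\Big)\,\varphi(\rho)\,Z^*.$$

### 3.2 Discussion of Theorem 1

**Dependence on $\rho$.** As $k\to\infty$, the loss factor grows like $\ln(1/\rho)$ rather than $1/\rho$. For example, $\varphi(0.1)\approx0.238$ and $\varphi(0.01)\approx0.152$.

**Unknown clickthru rates.** The ordering does not involve the $p_i$. The bandit algorithms in [12, Section 4.1], which converge to the most profitable prefix, therefore have the same limiting guarantee.

**When the loss occurs.** Appendix A also shows that, under Assumption 1,

$$Z^*\le(1+k^{-1/2})\,\Phi+k^{-1/2}\,\pi_1/c_1. \tag{1}$$

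So BEST PREFIX is asymptotically optimal, whatever the traffic, if $\pi_1/c_1=o(\sqrt k\,Z^*)$. A constant loss requires a keyword whose return per dollar far exceeds that of the whole campaign.

## 4 A Matching Hardness Result

**Theorem 2** *Fix $\rho_0\in(0,1)$, $\epsilon>0$ and $k\ge4$. On instances that satisfy Assumption 1 and have $\rho\ge\rho_0$, it is NP-hard to find a set $A$ with $V(A)\ge(\varphi(\rho_0)+\epsilon)Z^*$. This remains true if the instances must also satisfy Assumption 1 of [12] with $\alpha=0$.*

Since $\varphi$ is increasing, Theorems 1 and 2 match as $k\to\infty$. The proof is in Appendix B.

### 4.1 Discussion of the Reduction

The reduction is from SUBSET SUM and uses three kinds of keywords. *Ordinary* keywords spend nearly all of the budget. *Rare* keywords are very cheap and very profitable, and they depend on the change. *Lock* keywords earn nothing, but determine how much change there is.

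All lock keywords have the same cost, except for one that is slightly cheaper. The savings on this keyword are proportional to its share of the lock clicks. That share is inversely proportional to the total rate of the selected lock keywords, and we encode a subset sum $y$ in this total. The change is governed by the fractional part of the savings, which we control through the identity

$$\frac{W^2-1/2}{W+y}=(W-y)+\frac{y^2-1/2}{W+y}.$$

For a large integer $W$, the last term is tiny, and it is negative only when $y=0$. The fractional part is thus close to 1 for a solution and close to 0 for every other subset.

The reduction needs numbers with polynomially many digits. We make no hardness claim for data written in unary.

## 5 Extensions to Fixed Traffic Shapes and High-Volume Keywords

Say that a family of instance classes, indexed by $k$, has *threshold* $\gamma$ if the following hold for every $\epsilon>0$. For all large $k$, a polynomial-time algorithm earns at least $(\gamma-\epsilon)Z^*$. For every $k$, earning $(\gamma+\epsilon)Z^*$ is NP-hard. The results of this section are proved in Appendix C.

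The first shows that hardness does not require unusual traffic. Let $\Sigma\ge0$ have mean 1 and finitely many rational values, taken with rational probabilities. With $g(s)=E[\min\{\Sigma,s\}]$, define

$$\Gamma(\Sigma)=\sup\Big\{a+\frac{b\,g(t)}{t}\ :\ a,b\ge0,\ t>0,\ \Big(a+\frac bs\Big)g(s)\le1\text{ for all }s\ge t\Big\}.$$

**Theorem 3** *Suppose that $\Sigma$ takes at least two positive values. The instances that satisfy Assumption 1 and have $S/\mu$ distributed as $\Sigma$ have threshold $1/\Gamma(\Sigma)\in[1/2,1)$, and BEST PREFIX attains it. If $\Sigma$ takes exactly two values, the threshold is $1/(2-\rho)$.*

For example, if the traffic is equally likely to be 50% above or 50% below its mean, the threshold is $4/5$.

Next we drop the bound on volume.

**Theorem 4** *For $\rho_0\in(0,1]$, the instances that satisfy Assumption 1(a) and have $\rho\ge\rho_0$ have threshold $1/(2+\ln(1/\rho_0))$. In particular, the threshold for deterministic traffic is $1/2$.*

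If the traffic is unrestricted as well, no efficient algorithm has a better guarantee than selecting one keyword.

**Theorem 5** *Under Assumption 1(a), the single keyword with the largest fluid profit earns at least $(1-2/\sqrt k)Z^*/N$. For every $k$ and $\epsilon>0$, it is NP-hard to earn $(1+\epsilon)Z^*/N$, even when $N$ is large.*

# Appendix

## A Proof of Theorem 1

**Restatement of Theorem 1:** *Under Assumption 1, $V(P^*)\ge(1-4/(\rho\sqrt k))\,\varphi(\rho)Z^*$.*

Put $\xi=k^{-1/2}\le1/2$ and $\psi(a)=\int_0^1\min\{a,1/y\}\,dy$. Thus $\psi(a)=a$ for $a\le1$, and $\psi(a)=1+\ln a$ for $a\ge1$. The function $\psi$ is increasing and 1-Lipschitz, and

$$1/\varphi(\rho)=1+\psi(1/\rho-1).$$

Fix a nonempty set $A$ and let the queries continue forever. The *lifetime* $\tau_i$ of $i\in A$ is the number of queries that find a balance of at least $c_i$. The balance never increases, so the event $\{\tau_i\ge m\}$ depends only on the first $m-1$ queries. Summing profits and costs over $m$ gives

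$$V(A)=\sum_{i\in A}r_i\,E[G(\tau_i)],\qquad\sum_{i\in A}u_i\,E[\tau_i]\le1. \tag{2}$$

We use three lemmas. The first says that only $1/k$ of the budget is available to extend lifetimes beyond a common value.

**Lemma 1** *Let Assumption 1(a) hold, and put $t_i=E[\tau_i]$. There is a number $0<t_0\le\min_{i\in A}t_i$ such that*

$$u(A)\,t_0\le1\qquad\text{and}\qquad\sum_{i\in A}u_i(t_i-t_0)\le\xi^2.$$

*Moreover, $E[G(\tau_i)]\ge(1-2\xi)G(1/u(A))$ for each $i\in A$, and*

$$(1-2\xi)F(A)\le V(A)\le\sum_{i\in A}r_iG(t_i).$$

*Proof:* Let $\tau$ be the first query after which the balance is below $1/k$, and let $t_0=E[\tau]$. Then $\tau\le\tau_i$, and no ad is refused during the first $\tau$ queries. The amount $C\in(1-1/k,1]$ spent on these queries is therefore a stopped sum of i.i.d. terms, each with mean $u(A)$ and variance at most $u(A)/k$. Wald's identities give

$$u(A)t_0=E[C]\in(1-1/k,1],\qquad E[(C-u(A)\tau)^2]\le1/k.$$

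The first relation and (2) prove the claims about $t_0$. The second gives $E[(1-u(A)\tau)^+]\le\xi^2+\xi\le2\xi$. By concavity, $G(\tau_i)\ge\min\{1,u(A)\tau\}\,G(1/u(A))$, and the lower bounds follow. The upper bound is Jensen's inequality applied to (2). ■

The second lemma compares fractional selections with prefixes. For $t>0$, let $P_t$ be the longest prefix with $u(P_t)\le1/t$. Let $\theta_t$ be the profit-to-cost ratio of the next keyword, or 0 if there is none.

**Lemma 2** *(a) $r(P_t)G(t)\le\Phi$ and $\theta_tG(t)/t\le\Phi$.*

*(b) If $x\in[0,1]^N$ and $u\cdot x\le1/t$, then $(r\cdot x)\,G(t)\le\big(1+t\min\{u\cdot x,\ \max_iu_i\}\big)\Phi$.*

*Proof:* The first inequality holds because $G$ is nondecreasing. For the second, let $P'$ be $P_t$ together with the next keyword. Then $r(P')\ge\theta_tu(P')$ and $1/u(P')<t$, so $F(P')\ge\theta_tG(t)/t$.

For (b), note that $r_i-\theta_tu_i$ is nonnegative on $P_t$ and nonpositive elsewhere. Hence $r\cdot x\le r(P_t)+\theta_t(u\cdot x-u(P_t))$. If there is a next keyword, the last bracket is at most $\min\{u\cdot x,\max_iu_i\}$. Now apply (a). ■

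If $\Phi=0$, all profits are zero. Otherwise, scale the profits so that $\Phi=1$. Split $A$ by setting

$$t^*=\max\{t_0,\mu/\xi\},\qquad A_1=A\cap P_{t^*},\qquad A_2=A\setminus P_{t^*},$$

and let $a=\mu\,r(A_1)$ and $\beta=\sum_{i\in A_2}r_iG(t_i)$. Note that $u(A_1)\le\xi/\mu$.

**Lemma 3** *Let Assumption 1(a) hold.*

*(a) $V(A)\le\beta+\int_0^1\min\{a,(1+2\xi)/y\}\,dy$.*

*(b) If $t_0\ge\mu/\xi$, then $\beta\le1$. Otherwise $\beta\le r(A_2)G(t_0)+\xi/\rho$.*

*(c) If Assumption 1(b) also holds, then $\beta\le1+2\xi/\rho$ and $a+\beta\le(1+2\xi)/\rho$.*

*Proof:* (a) Let $D_t=\{i\in A_1:t_i>t\}$. We claim that $r(D_t)G(t)\le1+2\xi$ for all $t>0$. If $t\le(1+\xi)t^*$, then $r(D_t)G(t)\le(1+\xi)r(P_{t^*})G(t^*)\le1+\xi$. If $t>(1+\xi)t^*$, then $t-t_0\ge\xi t/(1+\xi)$, and Lemma 1 gives

$$u(D_t)\le\frac{\xi^2}{t-t_0}\le\frac{2\xi}{t}\le\frac1t.$$

Lemma 2(b) then proves the claim. Consequently,

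$$\sum_{i\in A_1}r_iG(t_i)=\int_0^\infty r(D_t)\,dG(t)\le\int_0^\infty\min\Big\{\frac a\mu,\frac{1+2\xi}{G(t)}\Big\}\,dG(t).$$

Substitute $y=G(t)/\mu$ and use Lemma 1.

(b) Write $\theta=\theta_{t^*}$, so that $r_i\le\theta u_i$ on $A_2$. If $t^*=t_0$, then $G(t_i)\le t_iG(t^*)/t^*$. By (2) and Lemma 2(a), $\beta\le\theta G(t^*)/t^*\le1$.

Otherwise $t^*=\mu/\xi$, and $\theta\le t^*/G(t^*)\le1/(\xi\rho)$. Since $G(t_i)\le G(t_0)+t_i-t_0$, Lemma 1 gives $\beta\le r(A_2)G(t_0)+\theta\xi^2$.

(c) We now have $\max_iu_i\le\xi^2/\mu$. If $t_0<\mu/\xi$, Lemma 2(b) gives $r(A_2)G(t_0)\le1+\xi$. With (b), this proves the first bound.

For the second, let $x_i=1/(1+\xi)$ on $A_1$, let $x_i=G(t_i)/((1+\xi)\mu)$ on $A_2$, and let $x_i=0$ elsewhere. Since $G(t_i)\le\min\{t_i,\mu\}$, we have $x\in[0,1]^N$ and $u\cdot x\le1/\mu$. Lemma 2(b) with $t=\mu$ yields $(a+\beta)\rho\le(1+\xi)(1+\xi^2)\le1+2\xi$. ■

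*Proof of Theorem 1:* Take $A$ optimal, and put $\kappa=1+2\xi/\rho$. By Lemma 3(c), $\beta/\kappa\le1$ and $a/\kappa\le1/\rho-\beta/\kappa$. Lemma 3(a) and the Lipschitz property of $\psi$ give

$$\frac{Z^*}{\kappa}\le\frac\beta\kappa+\psi\Big(\frac1\rho-\frac\beta\kappa\Big)\le1+\psi\Big(\frac1\rho-1\Big)=\frac1{\varphi(\rho)}.$$

Lemma 1 gives $V(P^*)\ge1-2\xi$. The theorem follows because $(1-2\xi)/\kappa\ge1-4\xi/\rho$. ■

To obtain (1), take $A$ optimal again. If $t_0\ge\mu/\xi$, then $V(A)\le\mu r(A)\le\xi\pi_1/c_1$. Otherwise, Lemma 1 gives $V(A)\le r(A)G(t_0)+\xi^2\pi_1/c_1$, and Lemma 2(b) bounds the first term by $(1+\xi)\Phi$.

## B Proof of Theorem 2

**Restatement of Theorem 2:** *Earning $(\varphi(\rho_0)+\epsilon)Z^*$ is NP-hard on instances with $\rho\ge\rho_0$ that satisfy both Assumption 1 and the assumption of [12] with $\alpha=0$.*

An instance of SUBSET SUM consists of integers $z_0<0$ and $z_1,\dots,z_n>0$. A *solution* is a nonempty set $I\subseteq\{0,\dots,n\}$ with $\sum_{i\in I}z_i=0$. Deciding whether one exists is NP-complete [10].

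### B.1 The Lock

**Lemma 4** *Given a SUBSET SUM instance, positive integers $J,K,Q$ and a rational $\eta\in(0,1)$, one can compute in polynomial time positive integers $W$ and $M\ge K$, integers $w_0,\dots,w_n\in[W/2,2W]$, and a rational $\delta\in(0,1/2]$ with the following property.*

*For a nonempty $I\subseteq\{0,\dots,n\}$, draw independent labels from $I$ with probabilities proportional to $w_i$. Let $X_m$ count the zeros among the first $m$ labels. With probability at least $1-\eta$, every number of the form*

$$x=jM-m+\delta X_m\qquad(j\in\{1,\dots,J\},\ m\in\{0,1,\dots\})$$

*that lies in $[0,1)$ satisfies $1-1/Q\le x<1-\delta$ if $I$ is a solution, and $x<1/Q$ if it is not.*

*Proof:* Let $f=(n+1)!$ and $D=\sum_i|z_i|$, and set

$$W=4JQf^2D^2,\qquad w_i=W+z_i,\qquad\Delta=\frac1{8(n+1)W},\qquad C=2f^2W,$$

$$M=\max\Big\{K,\Big\lceil\frac{J^2C^2}{\eta\Delta^2}\Big\rceil\Big\},\qquad\delta=\frac{f^2W^2-1/2}{Mw_0}.$$

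Then $\delta\le C/M<\Delta\le1/(4Q)$.

If $0\notin I$, then $I$ is not a solution and $x$ is an integer, so $x=0$. Suppose that $0\in I$. Put $q=|I|$, $y=\sum_{i\in I}z_i$, and $w=\sum_{i\in I}w_i=qW+y$. Since $q$ divides $f$, we have $fW\equiv-fy/q\pmod w$. Hence

$$E[\delta X_{jM}]=\frac{j(f^2W^2-1/2)}{w}\equiv e_j\pmod1,\qquad\text{where }e_j=\frac{j\big((fy/q)^2-1/2\big)}{w}.$$

Because $W/2\le w\le2(n+1)W$, we have $2\Delta\le|e_j|\le1/(2Q)$. Also, $e_j<0$ if and only if $y=0$.

The variance of $\delta X_{jM}$ is at most $JC^2/(4M)$. By Chebyshev's inequality and a union bound, with probability at least $1-\eta$ each of the $J$ variables $\delta X_{jM}$ is within $\Delta/2$ of its mean. Assume that this happens.

If $x\in[0,1)$, then $0\le m-jM\le\delta m$. Thus $m\le2JM$, and

$$0\le\delta(X_m-X_{jM})\le2\delta^2JM\le2\Delta^2\le\Delta/2.$$

So $x$ is congruent modulo 1 to a number within $\Delta$ of $e_j$. If $y\ne0$, this gives $x\le3/(4Q)$. If $y=0$, it gives $1-3/(4Q)\le x\le1-\Delta<1-\delta$. ■

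### B.2 A General Reduction

All of our hardness results use one construction. A *plan* consists of the following rational data:

- a random variable $Y\ge0$ of finite support, for which we write $g(s)=E[\min\{Y,s\}]$;
- numbers $0<E[Y]=\gamma_0<\dots<\gamma_L=1$, where $L\ge0$;
- numbers $a_0\ge\dots\ge a_L\ge a_{L+1}=0$, with $a_l\gamma_l\le1$ for $0\le l\le L$;
- numbers $b\ge0$ and $t>0$ with $(a_0+b/t)g(t)\le1$.

The plan is *strong* if $(a_0+b/s)g(s)\le1$ for all $s\ge t$. With $\gamma_{-1}=0$, its *value* is

$$v=\frac{b\,g(t)}t+\sum_{l=0}^L(a_l-a_{l+1})\gamma_l=\frac{b\,g(t)}t+\sum_{l=0}^La_l(\gamma_l-\gamma_{l-1}).$$

**Lemma 5** *Given a plan, $k$, a rational $\zeta\in(0,1)$ and a SUBSET SUM instance, one can build in polynomial time an instance of STATIC BIDDING with $N=n+L+3$ keywords, of which $n+1$ are lock keywords labeled $0,\dots,n$, such that:*

*(a) Assumption 1(a) holds and $\rho\ge g(1)$. If $L=0$, then $S=\mu Y$.*

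*(b) $V(A)\le1+\zeta$ unless the lock keywords in $A$ form a solution.*

*(c) If a solution exists, then $Z^*\ge(1-\zeta)v$.*

*For a fixed strong plan and fixed $k$ and $\zeta$, a variant with $O(n)$ keywords also satisfies Assumption 1(b).*

*Proof:* **Parameters.** Let $\Lambda=a_0+b/t$, $\eta=\zeta/(4+4\Lambda)$ and $Q=2^{L+1}$. Let $J$ be the least integer with $J\ge9k(n+1)(1+t)/\eta^2$ for which $K=J/t$ is an integer. Apply Lemma 4. With $\bar y$ the largest value of $Y$, put

$$h=\frac1{JM},\qquad H=\Big\lceil\frac{4QJM(1+\bar y)}{\eta}\Big\rceil.$$

**Traffic.** Let $\Xi$ be independent of $Y$. For $l=1,\dots,L$, it equals $(\gamma_l-\gamma_{l-1})H^{2l}$ with probability $H^{-2l}$; call this outcome surge $l$. Otherwise $\Xi=0$. Set $S=\mu(Y+\Xi)$, which has mean $\mu$, and let $\hat g(s)=E[\min\{Y+\Xi,s\}]$.

Deleting the surges above $l$ changes $Y+\Xi$ with probability at most $2H^{-2l-2}$. It leaves a variable that has mean $\gamma_l$ and is bounded by $\bar y+H^{2l}$. Therefore

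$$g(s)\le\hat g(s)\le g(s)+\frac{2s}{H^2},\qquad\hat g(s)\le\gamma_l+\frac{2s}{H^{2l+2}},\qquad\hat g(\bar y+H^{2l})\ge\gamma_l. \tag{3}$$

**Keywords.** Every clickthru probability is 1. We measure time in units of $\mu$ queries and call $\nu_i=\mu\lambda_i$ the *rate* of keyword $i$.

| Keyword | Rate | Cost | Profit per click |
|---|---|---|---|
| ordinary | $K$ | $1/J$ | $b/J$ |
| lock $0$ | $4Mw_0/(\eta W)$ | $(1-\delta)h$ | $0$ |
| lock $i$, for $1\le i\le n$ | $4Mw_i/(\eta W)$ | $h$ | $0$ |
| rare $l$, for $0\le l\le L$ | $H^{-2l-1}$ | $2^{-l-1}h$ | $(a_l-a_{l+1})H^{2l+1}$ |

Choose an integer $\mu$ that exceeds the total rate and makes $S$ integral. In the variant for strong plans, split the ordinary keyword into $K=O(n)$ keywords of rate 1.

All numbers have polynomial length, and every cost is at most $1/J$. With (3), this gives (a). Lock rates lie in $[2M/\eta,8M/\eta]$. In the variant, every keyword therefore has $\mu u_i\le8/(\eta J)\le1/k$. Equation (2) becomes

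$$V(A)=\sum_{i\in A}\pi_i\nu_i\,E[\hat g(\tau_i/\mu)]. \tag{4}$$

Here $\hat g\le1$, and the weights $\pi_i\nu_i$ of all the keywords sum to $\Lambda$.

**The change.** Call the ordinary and lock keywords *common*, and suppose that $A$ contains a common keyword. Let $T$ be the time at which the balance would first fall below $h$ if rare queries were ignored.

First suppose that the ordinary keywords in $A$ have total rate $J/s>0$. Then $s=t$, or $t\le s\le J$ in the variant. After $J$ queries for these keywords, the balance is below $1/J$, and it is zero if $A$ has no lock keyword. If $A$ has one, then $2M$ further queries for selected lock keywords bring the balance below $h$. Hence $E[T]\le s+\eta$. If $A$ has no ordinary keyword, then $2JM$ such lock queries suffice, and $E[T]\le\eta J$.

In both cases $E[T]\le2J$. By Wald's identity, a rare query arrives by time $T$ with probability at most $4J/H\le\eta$.

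Suppose that none does. Let $J-j$ be the number of ordinary clicks by time $T$, and let $m$ be the number of queries for selected lock keywords by then. All $m$ were accepted, so the balance at $T$ is $hx$, where

$$x=jM-m+\delta X_m\in[0,1).$$

If $j=0$, or if $A$ has no lock keyword, then $m=0$ and $x=0$. Otherwise Lemma 4 applies. Its conclusion covers all pairs $(j,m)$ at once, so it does not matter that they are random.

**Part (b).** Suppose that the lock keywords in $A$ do not form a solution, and first let $A$ contain a common keyword. Except with probability $2\eta$, the balance at $T$ is below $h/Q$, the smallest cost. In that case $\tau_i/\mu\le T$ for all $i\in A$. Jensen's inequality gives

$$E[\hat g(\tau_i/\mu)]\le\hat g(E[T])+2\eta.$$

If $A$ has an ordinary keyword, (3) and (4) give

$$V(A)\le(a_0+b/s)(g(s)+4\eta)\le1+4\eta\Lambda\le1+\zeta.$$

If it has none, they give $V(A)\le a_0(\gamma_0+3\eta)\le1+\zeta$.

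Now let $A$ consist of rare keywords only, and let $l$ be its smallest index. Let $T'$ be the time of the $(2^{l+1}JM)$-th query for $l$, so that $E[T']\le\eta H^{2l+2}/4$. By Wald's identity, another member of $A$ is queried by time $T'$ with probability at most $\eta$. If none is, the balance at $T'$ is zero. As before, (3) and (4) give $V(A)\le a_l(\gamma_l+2\eta)\le1+\zeta$.

**Part (c).** Let $A$ contain all ordinary keywords, all rare keywords, and the lock keywords of a solution. Each of the following events has probability at most $\eta$:

- A rare query arrives by time $T$.
- The conclusion of Lemma 4 fails.
- The first query for a selected common keyword is ordinary. This has probability at most $K\eta/(2M)$.
- The first queries for the rare keywords do not arrive in the order $0,\dots,L$, or the first query for some $l$ arrives before time $\bar y+H^{2l}$. This has probability at most $L/H^2+(L+1)(1+\bar y)/H$.

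Suppose that none of them occurs. Then $m\ge1$, so $j\ge1$, and the balance at $T$ lies in $[(1-1/Q)h,(1-\delta)h)$. No common keyword is ever affordable again.

We claim that the first query for rare keyword $l$ finds a balance in $[(2^{-l}-1/Q)h,\,2^{-l}h)$. This holds for $l=0$. If it holds for $l$, then the query is accepted, because $1/Q\le2^{-l-1}$. The new balance lies in the interval for $l+1$, and it is too small for rare keywords $0,\dots,l$. This proves the claim.

So rare keyword $l$ lives at least until time $\bar y+H^{2l}$. By (3) and (4), the rare keywords earn at least $(1-4\eta)\sum_l(a_l-a_{l+1})\gamma_l$ in expectation.

Finally, the choice of $J$ gives $2/\sqrt J\le\eta$ and

$$\mu\,u(A)\le\frac1t+\frac{9(n+1)}{\eta J}\le\frac{1+\eta}t.$$

By Lemma 1 with $J$ in place of $k$, the ordinary keywords earn at least

$$\frac bt(1-\eta)\,\hat g\Big(\frac t{1+\eta}\Big)\ge(1-2\eta)\frac{b\,g(t)}t.$$

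Thus $V(A)\ge(1-4\eta)v\ge(1-\zeta)v$. ■

It follows that *a plan of value $v$ makes every ratio $\gamma>1/v$ NP-hard.* Indeed, choose $\zeta$ with $\gamma(1-\zeta)v>1+\zeta$. Whenever a solution exists, any set earning $\gamma Z^*$ exhibits one in its lock keywords.

### B.3 Choosing the Plan

*Proof of Theorem 2:* By increasing $\rho_0$ slightly and decreasing $\epsilon$, we may take $\rho_0$ rational. Let $a=1/\rho_0-1$ and $b=1$, and let $t\in(0,1)$ be rational.

The function $g^*(s)=s/(1+as)$ is concave and increasing, with slope 1 at the origin. Let $g$ interpolate $g^*$ linearly at $0$, $t$ and $1$, and be constant after 1. Its slopes are nonincreasing and lie in $[0,1]$. Hence $g(s)=E[\min\{Y,s\}]$ for some $Y$ with values in $\{0,t,1\}$, and $E[Y]=g(1)=\rho_0$.

Let $\gamma_0,\dots,\gamma_L$ be equally spaced from $\rho_0$ to 1, and set $a_l=\min\{a,1/\gamma_l\}$. Then $a_0=a$. The plan is strong, because $g\le g^*$ and $(a+1/s)g^*(s)=1$. As $t\to0$ and $L\to\infty$,

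$$v=\frac1{1+at}+\sum_{l=0}^La_l(\gamma_l-\gamma_{l-1})\ \longrightarrow\ 1+\psi(a)=\frac1{\varphi(\rho_0)}.$$

Fix $t$ and $L$ with $1/v<\varphi(\rho_0)+\epsilon$, and apply Lemma 5.

It remains to check the assumption of [12]. With $\alpha=0$, it asks that the total expected daily cost exceed 1, and that $c_i\le1/k$ and $\mu\lambda_i\le1$ on the shortest prefix whose expected daily cost exceeds 1. The ordinary keywords alone have expected daily cost $1/t>1$, and they precede the lock keywords in the ordering. That prefix therefore contains only ordinary and rare keywords, all of rate at most 1. ■

## C Proofs of Results in Section 5

In the upper bounds on $Z^*$ in C.1 and C.2, we use the notation of Appendix A, with $A$ optimal and $\Phi=1$.

### C.1 Proof of Theorem 3

**The guarantee.** Let $\bar s$ be the largest value of $\Sigma$, and take $k\ge\bar s^2$. If $t_0\ge\bar s\mu$, then Lemma 2(b) at $\bar s\mu$ gives $Z^*\le\mu r(A)\le1+\bar s\xi^2$.

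Otherwise, put $t=t_0/\mu$ and $b=t_0r(A_2)$. Lemma 3(a) and (b) give

$$Z^*\le a+b\,g(t)/t+\xi/\rho.$$

For $s\in[t,\bar s]$, let $x$ equal $1/(1+\xi\bar s)$ on $A_1$, $(t/s)/(1+\xi\bar s)$ on $A_2$, and 0 elsewhere. Then $u\cdot x\le1/(s\mu)$, and Lemma 2(b) gives $(a+b/s)g(s)\le(1+\xi\bar s)^2$. The left side is nonincreasing for $s\ge\bar s$, so this bound holds for all $s\ge t$.

Since $\Gamma(\Sigma)\ge1$, both cases yield $Z^*\le(1+\xi\bar s)^2\,\Gamma(\Sigma)+\xi/\rho$. Together with $V(P^*)\ge1-2\xi$, this proves the guarantee.

**Hardness.** Every feasible triple $(a,b,t)$ has $a\le1$, as we see by letting $s\to\infty$. We can make the triple rational by slightly decreasing $a$ and $b$ and slightly increasing $t$. It then defines a strong plan with $Y=\Sigma$, $L=0$, $a_0=a$ and value $a+bg(t)/t$. Lemma 5 applies.

**The value of $\Gamma$.** Both terms of the objective are at most 1, so $\Gamma(\Sigma)\le2$.

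Let $\sigma>0$ be the second largest value of $\Sigma$, and let $q=P\{\Sigma=\bar s\}$. On $[\sigma,\bar s]$, the function $g$ is affine, with slope $q$ and a positive intercept. For $t\in[\sigma,\bar s)$, make the constraints at $s=t$ and $s=\bar s$ tight. This gives

$$a=\frac{\bar s-t/g(t)}{\bar s-t}\in(0,1),\qquad b=(1-a)\bar s.$$

The triple is feasible, because $(a+b/s)g(s)$ is convex on $[t,\bar s]$ and decreasing afterwards. Its objective is

$$1+a(1-g(t))=1+q\big(\bar s-t/g(t)\big)>1.$$

Hence $\Gamma(\Sigma)>1$. The triple is optimal for this $t$, since the other vertices of the polygon cut out by the two constraints lie on the axes and have objective at most 1.

Now suppose that $\sigma$ and $\bar s$ are the only values. Taking $t<\sigma$ only adds constraints to the problem for $t=\sigma$, and $t\ge\bar s$ gives an objective of at most 1. Since $t/g(t)\ge1$, with equality at $t=\sigma$, we obtain $\Gamma(\Sigma)=1+q(\bar s-1)=2-\rho$. ■

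### C.2 Proof of Theorem 4

**The guarantee.** Let $F^*\ge1$ be the largest fluid profit of any set. Lemma 2(a) gives $a\le\mu/G(t^*)\le1/\rho$. Since $t_0\le1/u(A)$, Lemma 3(b) gives $\beta\le F^*+\xi/\rho$. By Lemma 3(a),

$$Z^*\le(1+2\xi/\rho)\big(2+\ln(1/\rho)\big)F^*.$$

By Lemma 1, it remains to approximate $F^*$. For each capacity $U$ in a geometric grid of ratio $1+\xi$ covering $[\min_iu_i,\sum_iu_i]$, use the knapsack scheme of [9] to maximize $r(\cdot)$ subject to $u(\cdot)\le U$, within a factor $1-\xi$. One of these capacities exceeds the cost $u(\cdot)$ of a maximizer of $F$ by a factor of at most $1+\xi$. The best set found thus has fluid profit at least $F^*(1-\xi)/(1+\xi)$. The running time is polynomial for fixed $k$.

**Hardness.** We may again take $\rho_0$ rational. Let $Y\equiv\rho_0$, and let the $\gamma_l$ be equally spaced from $\rho_0$ to 1, with $L=0$ if $\rho_0=1$. Set $a_l=1/\gamma_l$, choose a rational $t<\rho_0$, and set $b=1-t/\rho_0$. This is a plan, and its value tends to $2+\ln(1/\rho_0)$ as $t$ and the spacing tend to zero. Lemma 5 applies. ■

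### C.3 Proof of Theorem 5

By (2), $t_i\le1/u_i$ for every $i$ in an optimal set. Lemma 1 then gives $Z^*\le\sum_iF(\{i\})$ and $V(\{i\})\ge(1-2\xi)F(\{i\})$, which proves the first claim.

For the second, fix a large integer $R$ and let $L=Rn$. Use the plan with $\gamma_l=R^{l-L}$, $a_l=1/\gamma_l$, $Y\equiv\gamma_0$, $b=0$ and $t=1$. It has polynomial length, and its value is $v=1+L(1-1/R)$. Lemma 5 with $\zeta=1/R$ gives an instance with $L\le N\le L(1+4/R)$.

If a solution exists and $R$ is large enough, then

$$\frac{(1+\epsilon)Z^*}{N}\ge\frac{(1+\epsilon)(1-1/R)^2}{1+4/R}>1+\frac1R.$$

By Lemma 5(b), any set earning this much exhibits a solution. ■
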